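\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\1}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A short proof of asymptotic ergodicity for the non-stationary Hawkes process with a general kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood inference for a Hawkes process rests on a law of large numbers for functions of the intensity and of its
derivatives in the parameter. When the baseline varies with time and the kernel is not exponential, neither stationarity
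nor the Markov property is available. Kwan, Chen and Dunsmuir obtained such a law, called asymptotic ergodicity, by
cutting time into blocks and comparing each block with an ergodic stationary process. We give a short proof which needs
neither blocks nor an ergodic theorem. The cluster representation turns the intensity at any one time into a subseries
of a fixed, absolutely convergent Poisson series. Dominated convergence then shows that the values at two distant times
decorrelate, and a second moment calculation finishes the proof. The argument gives convergence in mean, under weaker
conditions than the original ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the self-exciting point process of Hawkes \cite{hawkes}, events arrive at rate
\[
  \lambda_t=\nu+\int_{-\infty}^{t-}g(t-s)\rmd N_s ,
\]
so that each event adds a translate of the excitation kernel $g$ to the baseline intensity $\nu$. Apart from martingale
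terms, the log-likelihood and its derivatives are time integrals of functions of the intensity and of its derivatives
in the parameter. Large sample theory therefore begins with the limits of the corresponding time averages. For a
constant baseline and an exponential kernel the intensity is Markovian, and these limits are obtained in
\cite{clinet-yoshida}. Models with an exponential kernel and time-varying parameters are handled in
\cite{clinet-potiron,kcd-alt} by approximation on blocks.

For a general kernel and a constant baseline, ergodicity of the intensity is derived in \cite{kcd-erg} from the fact
that Poisson cluster processes are mixing. In \cite[Theorem~3.2]{kcd}, Kwan, Chen and Dunsmuir allow the baseline to
vary as well; see also \cite{kwan}. They divide time into blocks and, on each block, pass first to a process with a
frozen baseline and then to a stationary process, to which \cite{kcd-erg} applies. The errors are controlled by
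martingale moment inequalities, two inductions on the order of the moments and an iterated convolution inequality, and
are then made uniform in the position of the block. In \cite{dgl}, Deschatre, Gruet and Lotz carry this scheme over to
multivariate non-linear processes with a time-dependent reproduction rate. They retain its structure, and shorten some
of its steps with a decomposition of the intensity from \cite{jaisson}.

This article proves the theorem of \cite{kcd} by a more direct route. For a bounded test function, the mean square error
of the time average is a double integral over pairs of times. It is enough to show that the integrand tends to zero at
each fixed pair, so no uniform approximation is required. This pointwise statement follows by passing to the limit in a
single random series. The same series provides an integrable envelope, which extends the result to unbounded test
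functions.

The ingredients have earlier sources. The cluster representation is due to Hawkes and Oakes \cite{hawkes-oakes}. Besides
its role in \cite{kcd-erg}, it is used in \cite{roueff} to approximate a non-stationary Hawkes process locally by a
stationary one. Coupling an inhomogeneous Poisson process with a homogeneous one by thinning, and deducing a law of large
numbers from asymptotic independence at two locations, is the method of Penrose and Yukich \cite{penrose-yukich} in
stochastic geometry; see in particular \cite[Section~3]{penrose}. Their general theorems assume a finite radius of
stabilisation, which the intensity lacks when $g$ has unbounded support, and we borrow only the idea.

Section~\ref{sec:setup} describes the model and states the classical facts on which we rely.
Section~\ref{sec:main} contains the theorem and derives it from two lemmas. Section~\ref{sec:examples} examines the
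condition on the kernel, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in
Appendices~\ref{app:prep} and~\ref{app:tech}.

\section{Setup and notation}\label{sec:setup}

Let $\nu(x;\theta)>0$, $x\in[0,1]$, and $g(t;\theta)\ge0$, $t>0$, be Borel functions which are twice differentiable in
$\theta\in\Theta\subset\R^d$. The true parameter is $\theta^\ast$, and we abbreviate $\nu^\ast=\nu(\cdot;\theta^\ast)$,
$g^\ast=g(\cdot;\theta^\ast)$ and $\eta=\int_0^\infty g^\ast(t)\rmd t$, with $\eta<1$. For $n\in\N_+$, let $N^n$ be the
point process on $[0,n]$ whose intensity in its natural filtration is $\lambda^n_{t,\theta^\ast}$, where
\[
  \lambda^n_{t,\theta}\defeq\nu(t/n;\theta)+\int_0^{t-}g(t-s;\theta)\rmd N^n_s .
\]
We fix an arbitrary $\theta\in\Theta$ and study
$Y^n_t\defeq(\lambda^n_{t,\theta},\lambda^n_{t,\theta^\ast},\partial_\theta\lambda^n_{t,\theta},
\partial_\theta^{\otimes2}\lambda^n_{t,\theta})$, leaving its dependence on $\theta$ and $\theta^\ast$ out of the
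notation. Here $\partial_\theta^{\otimes2}$ is the Hessian. To treat the four components together, put
\begin{align*}
  m(x)&\defeq\big(\nu(x;\theta),\,\nu^\ast(x),\,\partial_\theta\nu(x;\theta),\,\partial_\theta^{\otimes2}\nu(x;\theta)\big),\\
  h(t)&\defeq\big(g(t;\theta),\,g^\ast(t),\,\partial_\theta g(t;\theta),\,\partial_\theta^{\otimes2}g(t;\theta)\big),\quad t>0,
\end{align*}
and $h(t)\defeq0$ for $t\le0$. Let $\dot N^x$ be the stationary Hawkes process on $\R$, of finite mean intensity, with
baseline $\nu^\ast(x)$ and kernel $g^\ast$. Then $Y^n$ and its stationary counterpart $\dot Y^x$ are given by
\[
  Y^n_t=m(t/n)+\int h(t-s)\rmd N^n_s,\qquad \dot Y^x_t\defeq m(x)+\int h(t-s)\rmd\dot N^x_s .
\]

We write $|v|$ for the sum of the absolute values of the entries of $v$. For a closed subset $E$ of a Euclidean space,
$C_p(E,\R)$ is the class of continuous $\psi:E\to\R$ with $|\psi(v)|\le K(1+|v|^p)$ for some constant $K$. The subclass
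$D_p(E,\R)$ used in \cite{kcd} also requires $\psi$ to be continuously differentiable with
$|\nabla\psi|\in C_{p-1}(E,\R)$.

Beyond the restriction and mapping properties of Poisson processes \cite[Chapter~5]{last-penrose}, we use two classical
facts.

\paragraph{The cluster representation.}
Start with one ancestor born at time $0$. Let each individual, born at time $u$ say, independently have children at the
points of a Poisson process on $(u,\infty)$ with intensity $g^\ast(\cdot-u)$. The set $C\subset[0,\infty)$ of all birth
times is called a \emph{cluster}, and its law is denoted by $Q$. Its size $S$ is the total progeny of a Galton--Watson
process with Poisson$(\eta)$ offspring. Given a bounded Borel function $b\ge0$ on $\R$, take a Poisson process of pairs
$(s_i,C_i)$ with mean measure $b(s)\rmd s\,Q(\mathrm dC)$, and superpose the translates $s_i+C_i$. If
$b\equiv\nu^\ast(x)$, the result has the law of $\dot N^x$. If $b(s)=\nu^\ast(s/n)$ on $(0,n]$ and $b=0$ elsewhere, its
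restriction to $[0,n]$ has the law of $N^n$. See \cite{hawkes-oakes}, and \cite{moller} for non-constant $b$.

\paragraph{The Mecke equation.}
If $\Pi$ is a Poisson process with $\sigma$-finite mean measure $\Lambda$ and $f\ge0$ is measurable, then
\cite[Theorem~4.1]{last-penrose}
\begin{equation}\label{eq:mecke}
  \E\Big[\sum_{w\in\Pi}f(w,\Pi)\Big]=\int\E\big[f(w,\Pi+\delta_w)\big]\,\Lambda(\mathrm dw).
\end{equation}

\section{Asymptotic ergodicity}\label{sec:main}

The following notion is taken from \cite[Definition~3.1]{kcd}.

\begin{definition}
A sequence of processes $(X^n_t)_{t\in[0,n]}$ is \emph{asymptotically ergodic} for a class of test functions if, for
each $\psi$ in the class, $n^{-1}\int_0^n\psi(X^n_t)\rmd t$ converges in probability to a constant $\pi(\psi)$.
\end{definition}

We work under three conditions.
\begin{enumerate}[leftmargin=4.5em]
\item[{[A1]}] $0<\eta<1$, and $0<\underline\nu\le\nu\le\bar\nu<\infty$ on $[0,1]\times\Theta$ for some constants
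  $\underline\nu,\bar\nu$.
\item[{[A2]}] The function $m$ is continuous on $[0,1]$.
\item[{[A3]($p$)}] Both $|h|$ and $|h|^p$ are integrable.
\end{enumerate}
By [A1], $Y^n$ takes its values in the closed set $E_0\defeq[\underline\nu,\infty)^2\times\R^d\times\R^{d\times d}$.

\begin{theorem}\label{thm:main}
Let $p\ge1$ be real, assume \textup{[A1]}, \textup{[A2]} and \textup{[A3]($p$)}, and let $\psi\in C_p(E_0,\R)$. Then
$\dot\pi(x;\psi)\defeq\E[\psi(\dot Y^x_t)]$ is finite, does not depend on $t$, and is continuous in $x\in[0,1]$.
Moreover,
\begin{equation}\label{eq:main}
  \E\left|\frac1n\int_0^n\psi(Y^n_t)\rmd t-\int_0^1\dot\pi(x;\psi)\rmd x\right|\to0,\qquad n\to\infty .
\end{equation}
In particular, $Y^n$ is asymptotically ergodic for $C_p(E_0,\R)$, with $\pi(\psi)=\int_0^1\dot\pi(x;\psi)\rmd x$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem~3.2]{kcd}. That result asserts the continuity of $\dot\pi$, and
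convergence in probability to the same limit, for integer $p$ and $\psi\in D_p(E_1,\R)$, where
$E_1=\R_+^2\times\R^d\times\R^{d\times d}$. Every such $\psi$ restricts to an element of $C_p(E_0,\R)$. Of the hypotheses
made there, [C1] includes [A1], and [C2] makes $m$ Lipschitz. The last one, [C3]($p+\epsilon$), asks for
$|h|^{p+\epsilon}$ to be integrable, and is stated and used in \cite{kcd} as including every exponent in
$[1,p+\epsilon]$. It therefore implies [A3]($p$). Section~\ref{sec:examples} shows that the exponent $1$ does have to be
included.
\end{remark}

The idea is to look backwards from the time at which the intensity is evaluated. Let $\Pi=\{(r_i,z_i,C_i)\}$ be a Poisson
process with mean measure
\[
  \Lambda\defeq\mathrm dr\,\mathrm dz\,Q(\mathrm dC),\qquad r>0,\quad 0<z\le\bar\nu .
\]
Each point is a candidate cluster $C_i$ whose ancestor was born $r_i$ time units ago. The candidate is accepted if $z_i$
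does not exceed the baseline at that moment. Write
\[
  H(r,C)\defeq\sum_{u\in C}h(r-u),\qquad \bar H(r,C)\defeq\sum_{u\in C}|h(r-u)|,\qquad W\defeq\sum_i\bar H(r_i,C_i).
\]
Thus $H(r_i,C_i)$ is the contribution of an accepted cluster, and $W$ bounds the total contribution whichever clusters
are accepted.

\begin{lemma}\label{lem:moment}
Under \textup{[A1]} and \textup{[A3]($p$)}, $\E[W^p]<\infty$.
\end{lemma}

In particular $W<\infty$ almost surely, so we may define the $E_0$-valued random variables
\begin{align}
  \dot V_y&\defeq m(y)+\sum_i\1\{z_i\le\nu^\ast(y)\}\,H(r_i,C_i),\label{eq:Vdot}\\
  V^n_{x,y}&\defeq m(y)+\sum_{i:\,r_i<n(y-x)}\1\{z_i\le\nu^\ast(y-r_i/n)\}\,H(r_i,C_i),\label{eq:Vn}
\end{align}
the first for $y\in[0,1]$ and the second for $0\le x<y\le1$. As the next lemma shows, $V^n_{x,y}$ is what remains of
$Y^n_{ny}$ when the clusters founded up to time $nx$ are deleted.

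\begin{lemma}\label{lem:series}
Under \textup{[A1]}, \textup{[A2]} and \textup{[A3]($1$)}, the following hold for each fixed $y\in[0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $t$, $\dot Y^y_t$ has the law of $\dot V_y$.
\item If $y>0$, then for each $n$ the process $N^n$ on $[0,ny)$ can be built from $\Pi$ so that $Y^n_{ny}=V^n_{0,y}$,
  and so that $Y^n_{nx}$ is independent of $V^n_{x,y}$ for each $x\in(0,y)$.
\item Almost surely, $\dot V_{y'}\to\dot V_y$ as $y'\to y$, and $V^n_{x,y}\to\dot V_y$ as $n\to\infty$ for each
  $x\in[0,y)$.
\end{enumerate}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:prep} and~\ref{app:tech} respectively.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables \eqref{eq:Vdot} and \eqref{eq:Vn} all have norm at most $\sup|m|+W$. Hence
\begin{equation}\label{eq:envelope}
  |\psi(\dot V_y)|\le G,\quad|\psi(V^n_{x,y})|\le G,\qquad\text{where }G\defeq K\big\{1+(\sup|m|+W)^p\big\},
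\end{equation}
and $G$ is integrable by Lemma~\ref{lem:moment}. Parts (i) and (iii) of Lemma~\ref{lem:series} and dominated convergence
show that $\dot\pi(y;\psi)=\E[\psi(\dot V_y)]$ is finite and continuous in $y$, and that
\begin{equation}\label{eq:local}
  \E\big|\psi(V^n_{x,y})-\psi(\dot V_y)\big|\to0,\qquad 0\le x<y\le1 .
\end{equation}
Put $\xi^n_y\defeq\psi(Y^n_{ny})-\dot\pi(y;\psi)$. After the substitution $t=ny$, the difference in \eqref{eq:main}
becomes $\Delta_n(\psi)\defeq\int_0^1\xi^n_y\rmd y$.

Suppose first that $|\psi|\le M$, so that $|\xi^n_y|\le2M$, and fix $0<x<y\le1$. The number $\E[\xi^n_x\xi^n_y]$ depends
only on the law of $N^n$ on $[0,ny)$, so we may compute it with the construction of Lemma~\ref{lem:series}(ii). By the
independence stated there,
\[
  \E[\xi^n_x\xi^n_y]=\E\Big[\xi^n_x\big\{\psi(V^n_{0,y})-\psi(V^n_{x,y})\big\}\Big]
  +\E[\xi^n_x]\;\E\big[\psi(V^n_{x,y})-\psi(\dot V_y)\big].
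\]
Both terms tend to $0$ by \eqref{eq:local}, applied to the pairs $(0,y)$ and $(x,y)$. Bounded convergence now gives
\begin{equation}\label{eq:second}
  \E\big[\Delta_n(\psi)^2\big]=2\int_0^1\!\!\int_0^y\E[\xi^n_x\xi^n_y]\rmd x\rmd y\to0 .
\end{equation}

For general $\psi$, let $\psi_M\defeq\max\{-M,\min(\psi,M)\}$, so that $|\psi-\psi_M|=(|\psi|-M)^+$. Since $Y^n_{ny}$
and $\dot Y^y_t$ have the laws of $V^n_{0,y}$ and $\dot V_y$, the bound \eqref{eq:envelope} yields
\[
  \E|\Delta_n(\psi)|\le\E|\Delta_n(\psi_M)|+2\,\E\big[(G-M)^+\big].
\]
Let $n\to\infty$, using \eqref{eq:second} for $\psi_M$, and then let $M\to\infty$. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The single limit \eqref{eq:local} replaces the three approximation steps of \cite[Lemmas~3.3--3.5]{kcd}. With $x=0$, it
freezes the baseline and removes the effect of the empty initial history. With $x>0$, it says that the clusters founded
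before time $nx$ are forgotten by time $ny$, and this takes the place of the ergodicity of $\dot Y^y$. No moment of order
$p+\epsilon$ is needed, because one envelope $G$ serves for all $n$, $x$ and $y$.
\end{remark}

\section{Examples}\label{sec:examples}

Two examples show that neither half of [A3]($p$) can be dropped. First, let $\psi(v)=v_2^{\,p}$, where $v_2$ is the second
coordinate. Keeping only the ancestors in the cluster representation, and using $(\sum a_i)^p\ge\sum a_i^p$ for
$a_i\ge0$, we obtain
\[
  \dot\pi(x;\psi)\ge\nu^\ast(x)\int_0^\infty g^\ast(t)^p\rmd t .
\]
The limit is therefore infinite unless $(g^\ast)^p$ is integrable.

Second, take $\Theta=[-1,1]$, $\nu\equiv1$ and
\[
  g(t;\theta)=\frac{2-\cos\{\theta(1+t)\}}{2(1+t)^3}.
\]
The branching ratio lies in $[1/4,3/4]$. The kernel and its first two derivatives in $\theta$ are bounded by a multiple
of $(1+t)^{-1}$, so $|h|^q$ is integrable for every $q>1$. At $\theta=\theta^\ast=0$, however,
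$\partial_\theta^2g(t;0)=\{2(1+t)\}^{-1}$, and
\[
  \frac1n\int_0^n\partial_\theta^2\lambda^n_{t,0}\rmd t=\frac1{2n}\int_0^n\log(1+n-s)\rmd N^n_s
  \ge\frac{N^n_{n/2}}{2n}\log\Big(1+\frac n2\Big).
\]
The right side tends to infinity in probability, because $N^n_{n/2}$ is at least the number of ancestors in $(0,n/2]$,
which is Poisson with mean $n/2$. Asymptotic ergodicity thus fails even for a linear test function. This is why the
integrability condition of \cite{kcd} must be read as in Remark~\ref{rem:compare}.

\section{Conclusion}\label{sec:conclusion}

Asymptotic ergodicity of the intensity and its derivatives follows from the cluster representation, one moment bound and
dominated convergence. The proof dispenses with the Lipschitz condition on the baseline, the differentiability of the
test function and the extra $\epsilon$ of integrability, and it gives convergence in mean for every real $p\ge1$.
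Theorem~\ref{thm:main} can be substituted for \cite[Theorem~3.2]{kcd} in the later parts of that paper, on uniformity in
$\theta$ and on the maximum likelihood estimator, which need further conditions and are not revisited here. Since the
argument relies on clusters, it does not cover the non-linear models of \cite{dgl}.

\appendix

\section{Preparation of proofs}\label{app:prep}

The calculations in this appendix are standard ones for branching processes and Poisson sums.

\subsection*{Proof of Lemma~\ref{lem:moment}}
We first check that the cluster size $S$ has moments of all orders. Let $c\defeq e^{\eta-1}/\eta$, which exceeds $1$, and
let $S_k$ count the first $k$ generations, with $S_0=0$. If $\E[c^{S_k}]\le1/\eta$, then conditioning on the number of
children of the ancestor gives
\[
  \E[c^{S_{k+1}}]=c\exp\big\{\eta\big(\E[c^{S_k}]-1\big)\big\}\le c\,e^{1-\eta}=1/\eta .
\]
By induction and monotone convergence, $\E[c^S]\le1/\eta$.

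Let $1\le q\le p$. Then $|h|^q\le|h|+|h|^p$ is integrable. For a cluster $C$ of size $S$, Jensen's inequality gives
$\bar H(r,C)^q\le S^{q-1}\sum_{u\in C}|h(r-u)|^q$. Integrating, we find
\[
  \kappa_q\defeq\int\bar H^q\rmd\Lambda\le\bar\nu\,\E[S^q]\int_0^\infty|h(t)|^q\rmd t<\infty .
\]
By \eqref{eq:mecke}, $\E[W]=\kappa_1$, so $\E[W^q]<\infty$ for $0<q\le1$. For $1<q\le p$, apply \eqref{eq:mecke} to
$W^q=\sum_i\bar H(r_i,C_i)\,W^{q-1}$ to get
\[
  \E[W^q]=\int\bar H\;\E\big[(W+\bar H)^{q-1}\big]\rmd\Lambda\le2^{q-1}\big(\kappa_1\E[W^{q-1}]+\kappa_q\big).
\]
Finiteness thus passes from the exponent $q-1$ to $q$, and reaches $p$ in finitely many steps. \qed

\section{Proof of the technical lemma}\label{app:tech}

\subsection*{Proof of Lemma~\ref{lem:series}}
Fix a time $t$ and a Borel function $b:\R\to[0,\bar\nu]$. The pairs $(t-r_i,C_i)$ for which $z_i\le b(t-r_i)$ form a
Poisson process with mean measure $b(s)\rmd s\,Q(\mathrm dC)$ on $\{s<t\}$. Let $N$ be the superposition of the
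corresponding translated clusters. A cluster has no point earlier than its ancestor, so on $(-\infty,t)$ the process $N$
has the law of the cluster process of Section~\ref{sec:setup} with rate $b$. Also
\begin{equation}\label{eq:shot}
  \int h(t-s)\rmd N_s=\sum_i\1\{z_i\le b(t-r_i)\}\,H(r_i,C_i),
\end{equation}
where the terms may be grouped by cluster because $\int|h(t-s)|\rmd N_s\le W<\infty$ almost surely.

(i) Take $b\equiv\nu^\ast(y)$ in \eqref{eq:shot} and compare with \eqref{eq:Vdot}. This also shows that the integral
defining $\dot Y^y_t$ converges absolutely, almost surely.

(ii) Take $t=ny$, with $b(s)=\nu^\ast(s/n)$ on $(0,n]$ and $b=0$ elsewhere. Then \eqref{eq:shot} gives
$Y^n_{ny}=V^n_{0,y}$. The variable $Y^n_{nx}$ involves only events before time $nx$, whose ancestors satisfy
$ny-r_i<nx$. It is therefore a function of the points of $\Pi$ with $r_i>n(y-x)$, whereas $V^n_{x,y}$ is a function of
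those with $r_i<n(y-x)$. The restrictions of a Poisson process to disjoint sets are independent.

(iii) The set $\{z=\nu^\ast(y)\}$ is $\Lambda$-null. Hence, almost surely, $W<\infty$ and no $z_i$ equals $\nu^\ast(y)$.
Work on this event and fix $i$. Since $\nu^\ast$ is continuous, the coefficient of $H(r_i,C_i)$ in $\dot V_{y'}$ equals
$\1\{z_i\le\nu^\ast(y)\}$ for all $y'$ close enough to $y$. So does its coefficient in $V^n_{x,y}$ for all large $n$,
because $n(y-x)\to\infty$ and $y-r_i/n\to y$. Both series thus converge term by term to the series in \eqref{eq:Vdot}.
Their terms are bounded in norm by the numbers $\bar H(r_i,C_i)$, whose sum $W$ is finite. Dominated convergence for
series and the continuity of $m$ give the two limits. \qed

\end{document}
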